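\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\qa}{q_{\mathrm{arm}}}
\newcommand{\qj}{q_{\mathrm{joint}}}

\title{Policy Selection for Individual Benefit: Outcome Thresholds
Cost a Worst-Case Factor of Four in FDR Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

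\begin{abstract}
Conformal Policy Selection deploys an AI policy to units whose outcome is
predicted to clear a threshold, with control of the false discovery rate (FDR).
We determine how far threshold tests can go toward a stronger goal: selecting
units that do better under the AI policy than under the status quo. We assume
i.i.d.\ units, real outcomes, finitely many arms, overlap, and a known joint
law of the two policies' actions. Rules are compared by the lowest
distribution-free FDR level at which they can asymptotically select a given
share of units. Two threshold tests with the best cutoffs, one for each policy,
are exactly optimal if unconfoundedness is assumed arm by arm. If it holds
jointly across arms, as in a randomized trial, other rules can do better, and
the supremum of the improvement is exactly a factor of four. The factor is two
for binary treatments and one for deterministic AI policies. The examples
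approaching four use very many arms and an AI action that depends on the
status-quo action. For independently drawn actions we show only that the factor
lies between two and four. The result rests on a coupling theorem: finitely many
laws on the line can always be coupled so that every probability
$\PP(Y_t\le Y_s)$ is at least a quarter of its pairwise maximum, and no larger
constant is possible.
\end{abstract}

\noindent\textbf{Keywords:} FDR Control; Individual Harm; Makarov Bounds;
Lower Bounds

\section{Introduction}

\citet{cao2026} propose a gate for AI decisions. It selects units whose outcome
under a target policy is likely to exceed a threshold, controls the FDR among
them, and leaves everyone else with the status quo. Their motivation is to
protect individuals from harm. As they point out, however, the guarantee
concerns the realized outcome and not the causal effect. A patient can clear the
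threshold and still be worse off than under usual care. Their closing section
suggests, as future work, that a different nonconformity score would extend the
method to causal effects.

Thresholds do offer a route. If the outcome under the AI policy is above a
cutoff and the outcome under the status quo is not, the unit benefits. Each of
these two events involves one potential outcome, so each can be calibrated on
logged data. For a single pair of arms, a classical bound says that this
argument loses nothing. But \citet{cao2026} allow two stochastic policies on $k$
arms. Many pairs of arms are then compared at once, and their worst cases may be
incompatible with one another. A gate could exploit this incompatibility. We ask
how much it can gain.

\paragraph{Our contribution.}
We work with known policies and overlap, and study the lowest FDR level at which
a given share of units can be selected in large samples. A two-threshold
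conformal procedure reaches an explicit level $\beta$
(Theorem~\ref{thm:alg}). No distribution-free rule goes below $\beta/4$, even in
a randomized trial (Theorem~\ref{thm:lower}). Our main result is a family of
examples in which a valid rule selects everyone at a level arbitrarily close to
$\beta/4$ (Theorem~\ref{thm:four}). The examples cover every level up to $1/12$,
including $0.05$. They have very many arms, and the AI policy modifies the
status-quo action. With two arms the sharp factor is two
(Theorems~\ref{thm:lower} and~\ref{thm:two}).

The constant has a second meaning. If each potential outcome is only
\emph{separately} unconfounded, the optimal level is exactly $\beta$. Four is
therefore also the most that joint unconfoundedness can be worth over arm-wise
unconfoundedness in this problem, although the two assumptions identify the same
policy values.

\section{Related Work}

\subsection{Conformal Selection and Individual Harm}

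Conformal selection is due to \citet{jin2023a}, and its weighted form, on which
\citet{cao2026} build, to \citet{jin2023b}. The latter paper tests individual
effects when one of the two outcomes of a test unit is observed. Here neither is
observed. \citet{lei2021} give prediction intervals in that situation, and
\citet{liu2026} and \citet{lu2026} run conformal selection on proxies for
treatment effects.

The closest statistical work is \citet{jin2026}. For a binary treatment, a
binary outcome and a fixed control arm, they control the probability of harm in
finite samples in randomized experiments. They also prove asymptotic optimality
through the sharp bounds of \citet{kallus2022}. Only one ordered pair of arms is
compared there, so the gap studied here does not arise. Our
Algorithm~\ref{alg} borrows their ideas of proxy labels and a subsampled
calibration set. We regard it as an assembly of known tools that supplies the
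benchmark for the other results.

\subsection{Partial Identification and Couplings}

The largest value of $\PP(Y_t\le Y_s)$ for two given marginals goes back to
\citet{makarov1982} and \citet{ruschendorf1982}, and \citet{fan2010} apply it to
treatment effects. The cases of Theorem~\ref{thm:lower} with constant one follow
from the coupling that attains this bound. For several arms, \citet{gao2024}
express sharp causal bounds as multi-marginal transport problems. \citet{ji2023}
obtain valid inference from feasible dual solutions of transport problems, an
idea we use in Lemma~\ref{lem:cert}. Our question is how far the multi-marginal
value can fall below the pairwise one.

Couplings that are nearly optimal for all pairs at once are known for
disagreement probabilities \citep{kleinberg2002,angel2019} and for certain
distance costs \citep{li2019}. We know of no earlier result of this kind for
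order comparisons. Our sharpness proof uses Ramsey's theorem to homogenize
probabilities, as in \citet{trotter1998}. It also uses a symmetry of spreadable
arrays from the theory of \citet{kallenberg1992}; see also \citet{dodos2023}. We
prove the special case that we need.

\section{Preliminaries: Selection for Individual Benefit}

\subsection{Problem Setup}

A unit has covariates $X$ and real potential outcomes $(Y(t))_{t\in\cT}$, where
$|\cT|=k\ge2$. The behavior policy $\pi_0$ gives it the status-quo action $T^0$,
and the target policy $\pi$ proposes the action $T$. The \emph{design} is the
known kernel
\[
 \gamma(t,s\mid x)=\PP(T=t,\ T^0=s\mid X=x),
\]
whose marginals are $\pi$ and $\pi_0$. Independent draws give a product kernel.
Other kernels describe an AI that revises a human decision, as in modified
treatment policies \citep{haneuse2013}. We assume overlap,
$\pi_0(s\mid x)\ge\eta>0$ for all $s,x$. The AI uses its own randomness, so $T$
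is independent of the vector $Y(\cdot)$ given $(X,T^0)$.

A \emph{population} is a law of $(X,T,T^0,Y(\cdot))$ with these properties. It is
\begin{itemize}[noitemsep]
\item \emph{arm-wise unconfounded} if $Y(t)\perp T^0\mid X$ for each $t$;
\item \emph{jointly unconfounded} if $(Y(t))_{t\in\cT}\perp T^0\mid X$.
\end{itemize}
The first condition is close to the weak unconfoundedness of
\citet{imbens2000}, and it suffices for the policy-ratio weights of
\citet{cao2026}. Under either condition the distribution function of $Y(t)$
given $(X,T,T^0)$ depends only on $X$. We write it as $F_t(\cdot\mid X)$.

There are $n+m$ i.i.d.\ units. For a calibration unit $i\le n$ we see
$(X_i,T_i^0,Y_i)$, where $Y_i=Y_i(T^0_i)$. For a test unit we see $A_{n+j}$,
where either $A=(X,T)$, as in \citet{cao2026}, or $A=(X,T,T^0)$. Results hold for
both choices unless stated otherwise. The law of the data depends on the
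population only through the law of $X$ and the functions $F_t$.

A \emph{rule} maps the data, for each $n$ and $m$ and possibly with independent
randomization, to a set $\cS\subseteq[m]:=\{1,\dots,m\}$. A discovery is false
if the unit does not benefit:
\[
 \fdr=\EE\left[\frac{\sum_{j\in\cS}
 \ind\{Y_{n+j}(T_{n+j})\le Y_{n+j}(T^0_{n+j})\}}{1\vee|\cS|}\right].
\]

\begin{definition}
Fix a design, a population $P$ and $\rho\in(0,1]$. A rule \emph{deploys the
share $\rho$} if $\PP(|\cS|\ge\rho' m)\to1$ under $P$ as $n,m\to\infty$, for
every $\rho'<\rho$. Let $\qa(\rho)$ be the infimum of all $q>0$ for which some
rule deploys the share $\rho$ and has $\fdr\le q$ for all $n,m$ and all arm-wise
unconfounded populations with this design. Define $\qj(\rho)$ in the same way
with jointly unconfounded populations.
\end{definition}

The rule may be tailored to $P$. Only its validity must be distribution-free.
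Clearly $\qj\le\qa$.

\subsection{Threshold Certificates}

For every cutoff $c$,
\begin{equation}\label{eq:union}
 \ind\{Y(t)\le Y(s)\}\le\ind\{Y(t)\le c\}+\ind\{Y(s)>c\}.
\end{equation}
The first term on the right is the null event of \citet{cao2026}. The second is
its mirror image for the status quo. The best cutoff gives the Makarov bound
\begin{equation}\label{eq:M}
 M(x,t,s)=\inf_{c\in\RR}\{F_t(c\mid x)+1-F_s(c\mid x)\}\in[0,1].
\end{equation}
Let $\ell(A)=\EE[M(X,T,T^0)\mid A]$, let $\Lambda$ be the quantile function of
$\ell(A)$, and put
\[
 \beta(\rho)=\frac1\rho\int_0^\rho\Lambda(u)\,du .
\]
This is the mean of $\ell$ over the most promising share $\rho$ of units. It is
continuous in $\rho$, and $\beta(1)=\EE M(X,T,T^0)$.

\section{Limits of Threshold Selection with FDR Control}

\subsection{Two-Threshold Conformal Selection}

Algorithm~\ref{alg} lets a fair coin choose which term of \eqref{eq:union} a
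calibration unit reports, and compensates by halving the level of the
Benjamini--Hochberg (BH) procedure \citep{bh1995}. Subsampling removes the policy
shift. We make no attempt to use the calibration sample efficiently.

\begin{algorithm}[h]
\caption{Two-Threshold Conformal Selection}\label{alg}
\begin{algorithmic}[1]
\Require Data, design $\gamma$, level $q$, fixed cutoff function $c(x,t,s)$,
fixed real score $V(a)$
\For{$i=1,\dots,n$}
 \State Draw $(\tilde T_i,\tilde T_i^0)\sim\gamma(\cdot\mid X_i)$. Form $A_i$
 from $(X_i,\tilde T_i,\tilde T_i^0)$ and set
 $c_i=c(X_i,\tilde T_i,\tilde T_i^0)$.
 \State By a fair coin, set $(D_i,L_i)$ to $(\tilde T_i,\ind\{Y_i\le c_i\})$ or
 to $(\tilde T^0_i,\ind\{Y_i>c_i\})$.
 \State If $T_i^0=D_i$, put $i$ in the set $I$ with probability
 $\eta/\pi_0(D_i\mid X_i)$.
\EndFor
\State For $i\le n+m$ draw $\zeta_i\sim\mathrm{Unif}(0,1)$. Order the pairs
$W_i=(V(A_i),\zeta_i)$ lexicographically.
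\State For $j\le m$ set
$p_j=\bigl(1+\sum_{i\in I}L_i\ind\{W_i\le W_{n+j}\}\bigr)/(1+|I|)$.
\Ensure The BH rejection set $\cS$ of $p_1,\dots,p_m$ at level $q/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let the population be arm-wise unconfounded.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For all $c$, $V$, $n$ and $m$, Algorithm~\ref{alg} has $\fdr\le q$.
\item Let $\hat F_t$ be fixed working distribution functions with error
$e=\EE\max_t\sup_y|\hat F_t(y\mid X)-F_t(y\mid X)|$, and compute $\hat M$ and
$\hat\ell$ from them. Take $V=\hat\ell$, and let $c$ attain the infimum defining
$\hat M$ to within $\delta$. Then Algorithm~\ref{alg} deploys the share $\rho$
whenever $q>\beta(\rho)+(4e+\delta)/\rho$.
\end{enumerate}
In particular, $\qa(\rho)\le\beta(\rho)$.
\end{theorem}

\noindent\textit{Discussion.}
The working model may be fitted on a separate sample, and it affects only power.
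The extension suggested by \citet{cao2026} is thus available once the status quo
is tested too. The remaining results compare it with all other rules.

\subsection{A Non-asymptotic Lower Bound for Every Rule}

Let $C=1$ if $\pi$ is deterministic, and otherwise let
\[
 C=4-\frac{2}{\lceil k/2\rceil}.
\]

\begin{theorem}\label{thm:lower}
For every arm-wise unconfounded population $P$ there are an arm-wise
unconfounded population $P_1$ and a jointly unconfounded population $P_2$, both
generating the same data law as $P$, such that for every rule and all $n,m$,
\begin{equation}\label{eq:lower}
 \min\{\fdr_{P_1},\ C\cdot\fdr_{P_2}\}\ \ge\
 \EE\left[\frac{\sum_{j\in\cS}\ell(A_{n+j})}{1\vee|\cS|}\right].
\end{equation}
Consequently, for all $\rho\in(0,1]$,
\[
 \qa(\rho)=\beta(\rho),\qquad \beta(\rho)/C\le\qj(\rho)\le\beta(\rho).
\]
\end{theorem}

\noindent\textit{Discussion.}
The right side of \eqref{eq:lower} is the infimum, over cutoff functions, of the
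sum of the two threshold FDRs suggested by \eqref{eq:union}. So a rule that is
valid for individual benefit at level $q$, however it is built, already controls
two threshold FDRs at total level $4q$. For deterministic policies, which include
those in all the experiments of \citet{cao2026}, thresholds cannot be beaten at
all.

The population $P_2$ splits the arms at random into two halves. One half
receives the quantile $U$ of each outcome distribution and the other half the
quantile $1-U$. A factor of about two is lost because two arms may land in the
same half. Another is lost because opposite quantiles guarantee only half of the
Makarov bound. We now show that no coupling avoids either loss in general.

\subsection{Sharpness of the Factor Four}

\begin{theorem}\label{thm:four}
For every $b\in(0,1/3]$ and $\epsilon\in(0,1)$ there are a design with finitely
many arms and no covariates, and a jointly unconfounded population, such that
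\[
 \qa(1)=\beta(1)\ge b\qquad\text{and}\qquad\qj(1)\le\frac b4+\epsilon .
\]
Hence the supremum of $\qa(\rho)/\qj(\rho)$, over all designs, populations and
shares with $\beta(\rho)>0$, equals $4$.

Moreover, $1/4$ is the largest $\kappa$ for which every finite family $(F_t)$ of
distribution functions has a coupling $(Y_t)$ with
\[
 \PP(Y_t\le Y_s)\ge\kappa\inf_c\{F_t(c)+1-F_s(c)\}\quad\text{for all }t,s .
\]
\end{theorem}

\noindent\textit{Discussion.}
The idea is as follows. Each arm is uniform on $N$ points of a large ordered
set. The two arms in a comparison interleave, with the AI arm shifted upward by
a random fraction $Z$ of its mass, where $\PP(Z\le z)\approx z^2$. The Makarov
bound is $1-Z$, whose mean is about $1/3$. Let $u$ and $u^0$ be the normalized
ranks of the two outcomes within their own arms. The unit is harmed when
$u^0-u\ge Z$.

Ramsey's theorem lets us choose the comparisons so that, in effect, no coupling
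can adapt to $Z$, tell the two roles apart, or make the ranks negatively
correlated. The harm probability is then at most about
\[
 \EE(u^0-u)_+^2=\tfrac12\EE(u^0-u)^2\le\mathrm{Var}(u)\approx\tfrac1{12}.
\]
The rule that beats thresholds checks this rank variance on the calibration
data. The proof gives no practical bound on the number of arms, and the two
actions are dependent.

\subsection{Sharpness When There Are Two Arms}

\begin{theorem}\label{thm:two}
Let $k\ge2$ and $\epsilon>0$. Let there be no covariates, and let $T$ and $T^0$
be independent and uniform. There is a jointly unconfounded population with
$\beta(\rho)\ge1-\epsilon$ for all $\rho$ and $\qj(1)\le(k+1)/(2k)$. If the rule
sees $T^0$, then also $\qj(1-1/k)\le1/2$.
\end{theorem}

\noindent\textit{Discussion.}
For $k=2$ the last bound matches $C=2$. Together with Theorem~\ref{thm:lower},
the theorem also places the worst-case factor for independent draws in $[2,4]$,
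whether or not the rule sees $T^0$.

\section{Numerical Illustrations}

The numbers in this section come from closed forms, not from simulation.

\subsection{Gaussian Outcomes}

Let $Y(t)\mid X\sim\mathcal N(f(X,t),\sigma^2)$, as in the synthetic study of
\citet{cao2026}, and put $\tau=\{f(X,T)-f(X,T^0)\}/\sigma$. For $\tau\ge0$ the
best cutoff is the midpoint of the two means, and $M=2\Phi(-\tau/2)$. For
$\tau<0$ we have $M=1$. By Theorem~\ref{thm:lower}, a rule valid at level $q$
can deploy a positive share only if the essential supremum of $\tau$ is at least
$2\Phi^{-1}(1-Cq/2)$. Table~\ref{tab} gives these values. They apply even if all
arms share one noise variable, so that every unit with $\tau>0$ does benefit.

\begin{table}[h]
\centering
\caption{Standardized effects necessary for deploying a positive share.}
\label{tab}
\begin{tabular}{lccc}
\toprule
 & $q=0.05$ & $q=0.10$ & $q=0.20$\\
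\midrule
Deterministic AI policy & 3.92 & 3.29 & 2.56\\
Two arms & 3.29 & 2.56 & 1.68\\
Any design & 2.56 & 1.68 & 0.51\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Extremal Design}

Take $b=1/3$ in Theorem~\ref{thm:four}, and let the rule see $T^0$. As
$\epsilon\to0$, the law of $M$ in the construction tends to the density $2(1-v)$
on $[0,1]$. The units with $M\le v$ form a share $2v-v^2$, and their mean bound
is $v(1-2v/3)/(2-v)$. This equals $1/12$ at $v=(13-\sqrt{105})/16$. At a level
just above $1/12$, the best arm-wise valid rule therefore deploys to about
$31\%$ of the units. A rule valid under joint unconfoundedness deploys to all of
them.

\section{Discussion}

With known policies and overlap, a pair of threshold tests comes within a factor
of four of the best achievable FDR level for individual benefit, and the constant
cannot be lowered over all designs. For deterministic AI policies, any further
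gain in level must come from better covariates or from assumptions on the joint
law of the potential outcomes.

Two questions remain open. We have not found the exact factor for independently
drawn actions. We also do not know how fast the worst-case factor approaches four
as $k$ grows, and it may stay well below four for action sets of realistic size.

\appendix
\section{Proofs}

\subsection{Notation and Preliminary Results}

Write $F^{-1}(u)=\inf\{y:F(y)\ge u\}$, and let $\langle z\rangle$ be the
fractional part of $z$. By right-continuity, the infimum in \eqref{eq:M} may be
taken over rational $c$. So $M$ is measurable, and a $\delta$-optimal cutoff can
be chosen measurably. Note that $M(x,t,t)=1$.

The family of $N$-element subsets of $B$ is $\binom BN$. Two pairs $(t,s)$ and
$(t',s')$ of finite subsets of $\NN$ have the same \emph{type} if an increasing
bijection from $t\cup s$ to $t'\cup s'$ maps $t$ to $t'$ and $s$ to $s'$.

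We use the minimax theorem for finite zero-sum games. We also use Ramsey's
theorem: given $a$, $K$ and a finite number of colors, there is $G$ such that
every coloring of $\binom{[G]}a$ is constant on $\binom Ha$ for some
$K$-element set $H$.

\subsection{Lemmas}

\begin{lemma}[Quantile comparison]\label{lem:quant}
If $u,v\in(0,1)$ and $v-u\ge1-M(x,t,s)$, then
$F_t^{-1}(u\mid x)\le F_s^{-1}(v\mid x)$.
\end{lemma}

\begin{proof}
Put $c=F_s^{-1}(v\mid x)$, so that $F_s(c\mid x)\ge v$. By \eqref{eq:M},
$F_t(c\mid x)\ge M(x,t,s)-1+v\ge u$.
\end{proof}

The next lemma turns a deterministic inequality into a valid rule.

\begin{lemma}[Dual certificates]\label{lem:cert}
Let there be no covariates. Let $\cE\subseteq\cT^2$ have $\gamma(\cE)>0$, and
suppose that $\cE=\cT^2$ or that the rule sees $T^0$. Suppose that a constant
$a\ge0$ and bounded measurable functions $\phi_t\ge0$ satisfy
\begin{equation}\label{eq:cert}
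 \frac1{\gamma(\cE)}\sum_{(t,s)\in\cE}\gamma(t,s)\ind\{y_t\le y_s\}
 \le a+\sum_t\phi_t(y_t)\qquad\text{for all }y\in\RR^\cT .
\end{equation}
Then $\qj(\gamma(\cE))\le\theta:=a+\sum_t\int\phi_t\,dF_t$.
\end{lemma}

\begin{proof}
Fix $q>\theta$. Let $\bar\phi>0$ bound every $\phi_t/\pi_0(t)$, and put
\[
 \hat\theta=a+\frac1n\sum_{i=1}^n\frac{\phi_{T_i^0}(Y_i)}{\pi_0(T_i^0)} .
\]
If $\hat\theta\le q-n^{-1/4}$ and $\exp(-2\sqrt n/\bar\phi^2)\le q$, select all
test units with $(T,T^0)\in\cE$. Otherwise select none. By the law of large
numbers this rule deploys the share $\gamma(\cE)$.

Now take any jointly unconfounded population, and let $\theta'$ be its value of
$\theta$, so that $\EE\hat\theta=\theta'$. If $\theta'>q$, Hoeffding's inequality
gives $\fdr\le\PP(\cS\ne\emptyset)\le q$. Suppose $\theta'\le q$. The vector
$Y(\cdot)$ is independent of $(T,T^0)$, so taking expectations in
\eqref{eq:cert} gives
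\[
 \PP\bigl(Y(T)\le Y(T^0)\mid(T,T^0)\in\cE\bigr)\le\theta'\le q .
\]
Condition on the calibration data and on which test units have their pair in
$\cE$. Then $\cS$ is fixed, and each of its members is null with probability at
most $q$. Hence $\fdr\le q$.
\end{proof}

\begin{lemma}[Interleaving does not matter]\label{lem:swap}
Let $(r_t)$, indexed by $t\in\binom\NN N$, be random variables in $[N]$ such that
the law of $(r_t,r_s)$ depends only on the type of $(t,s)$. Then $(r_t,r_s)$ has
the same law for all disjoint $t,s$. This law is symmetric and has nonnegative
covariance.
\end{lemma}

\begin{proof}
The type of a disjoint pair is a word with $N$ letters of each of two kinds. Any
two such words are connected by swaps of adjacent, different letters. It
therefore suffices to show that one such swap preserves the law.

Let $t'$ and $s'$ be the two sets with the swapped elements removed. Fix
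$h\ge2$. After spreading out the elements, which preserves types, we can place
integers $z_{-h}<\dots<z_h$ in the gap of $t'\cup s'$ that held those two
elements. Fix $u,v\in[N]$ and put
\[
 \xi_i=\ind\{r_{t'\cup\{z_i\}}=u\}\quad(i\ne0),\qquad
 \chi=\ind\{r_{s'\cup\{z_0\}}=v\}.
\]
Then $\EE[\xi_i\chi]$ has one value $\alpha_-$ for all $i<0$ and one value
$\alpha_+$ for all $i>0$. These are the probabilities of $(u,v)$ under the two
types being compared.

The pairs $(t'\cup\{z_i\},t'\cup\{z_j\})$ with $i<j$ all have the same type, and
so do those with $i=j$. Hence $\EE\xi_i^2=a_1$ and $\EE\xi_i\xi_j=a_2$ for all
$i\ne j$, with constants $a_1,a_2\in[0,1]$. By the Cauchy--Schwarz inequality,
\[
 h^2(\alpha_--\alpha_+)^2
 \le\EE\Bigl(\sum_{i<0}\xi_i-\sum_{i>0}\xi_i\Bigr)^2=2h(a_1-a_2)\le2h .
\]
Since $h$ is arbitrary, $\alpha_-=\alpha_+$.

The common law is symmetric because $(s,t)$ is also a disjoint pair. Let $w_1$
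be its marginal variance and $w_2$ its covariance. For pairwise disjoint
$t_1,\dots,t_h$ we have $0\le\mathrm{Var}(\sum_ir_{t_i})=hw_1+h(h-1)w_2$.
Letting $h\to\infty$ gives $w_2\ge0$.
\end{proof}

We now define the comparisons used in Theorem~\ref{thm:four}. Fix $N\ge2$ and
$0<\lambda\le(N-1)^{-2}$. Define a probability distribution on $[N]$ by
\[
 \nu(d)=\lambda(2d-1)\quad(d<N),\qquad\nu(N)=1-\lambda(N-1)^2 .
\]
For every integer $j\le N-1$ it satisfies
\begin{equation}\label{eq:square}
 \sum_{d=1}^N\nu(d)\ind\{j\ge d\}=\lambda\,(j_+)^2 .
\end{equation}
For $B=\{z_1<\dots<z_{4N}\}\subset\NN$ and $d\in[N]$, define the disjoint sets
\[
 s(B)=\{z_{2i}:i\in[N]\},\qquad t_d(B)=\{z_{2(i+d)-1}:i\in[N]\}.
\]
For an array $r$ of elements of $[N]$, indexed by $N$-element sets, put
\[
 \Delta(r,B)=\sum_{d=1}^N\nu(d)\ind\{r_{s(B)}-r_{t_d(B)}\ge d\}
 -\lambda\Bigl(r_{s(B)}-\frac{N+1}2\Bigr)^2 .
\]

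\begin{lemma}[A variance certificate]\label{lem:ramsey}
For every $\delta>0$ there are $G\ge4N$ and a probability distribution $\mu$ on
$\binom{[G]}{4N}$ such that $\EE_{B\sim\mu}\Delta(r,B)\le\delta$ for every
$r:\binom{[G]}N\to[N]$.
\end{lemma}

\begin{proof}
Suppose not. By the minimax theorem, for every $G\ge4N$ there is then a random
array $r$ on $\binom{[G]}N$ with
\begin{equation}\label{eq:bad}
 \EE\Delta(r,B)>\delta\qquad\text{for all }B\in\tbinom{[G]}{4N}.
\end{equation}

\noindent\emph{Step 1: approximate homogeneity.}
Fix $K\ge4N$. Color each $2N$-element set $J\subseteq[G]$ by the list of integers
\[
 \lfloor K\,\PP(r_t=u,\ r_s=v)\rfloor,\qquad t,s\in\tbinom JN,\quad u,v\in[N],
\]
where $t$ and $s$ are indexed by their positions within $J$. The number of colors
is bounded in terms of $K$ and $N$ alone. For large $G$, Ramsey's theorem gives a
set $H$ of size $K+2N$ whose $2N$-element subsets all have the same color.

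Let $H'$ consist of the $K$ smallest elements of $H$. Given
$t,s\in\binom{H'}N$, complete $t\cup s$ to a $2N$-element set with elements of
$H\setminus H'$. The positions of $t$ and $s$ in that set depend only on the type
of $(t,s)$. Hence pairs of the same type in $H'$ have joint probabilities that
differ by at most $1/K$. Relabel $H'$ as $[K]$ in increasing order. We obtain a
random array $r^K$ on $\binom{[K]}N$ that has this property and satisfies
\eqref{eq:bad} for $B=[4N]$.

\medskip\noindent\emph{Step 2: passage to the limit.}
Extend $r^K$ to $\binom\NN N$ by the constant $1$. The space of such arrays is
compact and metrizable in the product topology, so a subsequence converges in law
to an array $r^\infty$. Expectations of functions of finitely many entries
converge along it. Thus $r^\infty$ satisfies the hypothesis of
Lemma~\ref{lem:swap}, and $\EE\Delta(r^\infty,[4N])\ge\delta$.

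\medskip\noindent\emph{Step 3: the variance bound.}
Take $B=[4N]$. By Lemma~\ref{lem:swap}, the pairs
$(r^\infty_{t_d(B)},r^\infty_{s(B)})$, $d\in[N]$, all have the law of one
symmetric pair $(R,R')$ with nonnegative covariance. Since $R'-R\le N-1$,
equation \eqref{eq:square} gives
\begin{align*}
 \sum_d\nu(d)\PP(R'-R\ge d)
 &=\lambda\EE\bigl[((R'-R)_+)^2\bigr]=\frac\lambda2\EE(R'-R)^2\\
 &\le\lambda\mathrm{Var}(R')\le\lambda\EE\Bigl(R'-\frac{N+1}2\Bigr)^2 .
\end{align*}
So $\EE\Delta(r^\infty,B)\le0$, which contradicts Step 2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
\emph{Step 1: exchangeability.}
For the analysis, give each test unit its own independent fair coin. With
$c=c(X,T,T^0)$, let its label $L$ be $\ind\{Y(T)\le c\}$ on heads and
$\ind\{Y(T^0)>c\}$ on tails.

For a calibration unit, condition on $X_i$, the freshly drawn pair, the coin and
$\zeta_i$. The unit enters $I$ with probability exactly $\eta$. If it does, then
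$Y_i$ has distribution function $F_{D_i}(\cdot\mid X_i)$. Therefore, given $I$,
the pairs $(W_i,L_i)$ of the retained units and the test units are i.i.d. The
test coins are independent of $\cS$ and of all the units, so \eqref{eq:union}
gives
\begin{equation}\label{eq:half}
 \fdr\le2\sum_{j=1}^m\EE\left[\frac{L_{n+j}\ind\{j\in\cS\}}{1\vee|\cS|}\right].
\end{equation}

\noindent\emph{Step 2: validity.}
We follow the leave-one-out argument of \citet{jin2023b}. Condition on $I$, fix
$j$, and put
\[
 \Psi(w)=\frac1{1+|I|}\sum_{i\in I\cup\{n+j\}}L_i\ind\{W_i\le w\}.
\]
Let $K_j$ be the number of BH rejections at level $q/2$ when the $j$th $p$-value
is $0$ and the $l$th is $\Psi(W_{n+l})$ for $l\ne j$.

Suppose $L_{n+j}=1$ and $j\in\cS$. If $W_{n+l}\ge W_{n+j}$, then
$\Psi(W_{n+l})=p_l$. Otherwise $\Psi(W_{n+l})\le p_l\le p_j$, so $l\in\cS$. Only
$p$-values of rejected units have been lowered, and hence $K_j=|\cS|$. The $j$th
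expectation in \eqref{eq:half} is therefore at most
\[
 \EE\left[\frac{L_{n+j}\ind\{\Psi(W_{n+j})\le qK_j/(2m)\}}{K_j}\right].
\]
Condition also on the other test units and on the unordered set of pairs
$(W_i,L_i)$, $i\in I\cup\{n+j\}$. This fixes $\Psi$ and $K_j$, and the pair of
unit $n+j$ is uniform on the set. For any $z\ge0$, at most $z(1+|I|)$ members of
the set have $L=1$ and $\Psi(W)\le z$. The expectation is thus at most $q/(2m)$,
which proves (i).

\medskip\noindent\emph{Step 3: power.}
The law of $W$ has no atoms, so there is a lower set $\Omega$ in the
lexicographic order with $\PP(W\in\Omega)=\rho$. The event $\{W\in\Omega\}$
minimizes the integral of $\hat\ell(A)$ among events of probability $\rho$. Since
$\EE|\hat\ell-\ell|\le\EE|\hat M-M|\le2e$, this minimum is at most
$\rho\beta(\rho)+2e$. Hence
\begin{align*}
 2\EE[L\ind\{W\in\Omega\}]
 &=\EE\bigl[\{F_T(c\mid X)+1-F_{T^0}(c\mid X)\}\ind\{W\in\Omega\}\bigr]\\
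 &\le\EE[\hat\ell(A)\ind\{W\in\Omega\}]+2e+\delta
 \le\rho\beta(\rho)+4e+\delta<q\rho .
\end{align*}
Let $m_\Omega$ be the number of test units with $W\in\Omega$. Each of them has
$p$-value at most $(1+\sum_{i\in I}L_i\ind\{W_i\in\Omega\})/(1+|I|)$. This bound
converges in probability to a number below $q\rho/2$, while
$m_\Omega/m\to\rho$. With probability tending to one it is at most
$qm_\Omega/(2m)$, and then BH selects all these units. This proves (ii). Taking
$\hat F=F$ and $\delta$ small gives $\qa(\rho)\le\beta(\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
In each construction we keep the law of $(X,T,T^0)$ and draw an independent
$U\sim\mathrm{Unif}(0,1)$. Every $Y(a)$ will have distribution function
$F_a(\cdot\mid X)$ given $(X,T,T^0)$, so the data law is unchanged.

\medskip\noindent\emph{Step 1: the population $P_1$.}
For $a\in\cT$ put
\[
 Y(a)=F_a^{-1}\bigl(\langle U+M(X,a,T^0)\rangle\mid X\bigr).
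\]
This vector is independent of $T$ given $(X,T^0)$, and the population is arm-wise
unconfounded. Write $M=M(X,T,T^0)$. When $U>1-M$, the arms $T$ and $T^0$ receive
the quantiles $U+M-1$ and $U$. By Lemma~\ref{lem:quant} the unit is then null. So
its null probability given $(X,T,T^0)$ is at least $M$.

\medskip\noindent\emph{Step 2: the population $P_2$.}
If $\pi$ is deterministic, put
$Y(a)=F_a^{-1}(\langle U-M(X,T,a)\rangle\mid X)$. This is a function of $(X,U)$,
so the population is jointly unconfounded. When $U<M$, the arms $T$ and $T^0$
receive the quantiles $U$ and $U+1-M$, and the unit is null.

For general $\pi$, let $h=\lceil k/2\rceil$ and add a dummy arm if $k$ is odd.
Independently for each unit, split the $2h$ arms uniformly at random into two
halves. Put $Y(a)=F_a^{-1}(U\mid X)$ in the first half and
$Y(a)=F_a^{-1}(1-U\mid X)$ in the second. This population is jointly
unconfounded. Distinct arms $t,s$ are separated with probability $h/(2h-1)$. They
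then receive quantiles $U'$ and $1-U'$ with $U'$ uniform, and
Lemma~\ref{lem:quant} applies whenever $U'\le M(X,t,s)/2$. Therefore
\begin{equation}\label{eq:quarter}
 \PP(Y(t)\le Y(s)\mid X)\ge\frac{h}{2h-1}\cdot\frac{M(X,t,s)}2
 =\frac{M(X,t,s)}{4-2/h}.
\end{equation}
The bound is trivial for $t=s$. In both cases the null probability under $P_2$,
given $(X,T,T^0)$, is at least $M/C$.

\medskip\noindent\emph{Step 3: the finite-sample bound.}
Condition on all the data and on the rule's randomness, which fixes $\cS$. By
independence of the units, the null probability of test unit $j$ then depends
only on $A_{n+j}$. It is at least $\ell(A_{n+j})$ under $P_1$ and at least
$\ell(A_{n+j})/C$ under $P_2$. This gives \eqref{eq:lower}.

\medskip\noindent\emph{Step 4: the limit.}
Let a rule deploy the share $\rho$. Fix $0<\rho'<\rho$ and put
$z=\Lambda(\rho')$. On the event $|\cS|\ge\rho'm$,
\[
 \frac1{|\cS|}\sum_{j\in\cS}\ell(A_{n+j})
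 \ge z-\frac1{\rho'm}\sum_{j=1}^m\bigl(z-\ell(A_{n+j})\bigr)_+ .
\]
The right side is bounded and converges in probability to
$z-\frac1{\rho'}\int_0^{\rho'}(z-\Lambda(u))\,du=\beta(\rho')$. The event has
probability tending to one. Letting $\rho'\uparrow\rho$ shows that the right side
of \eqref{eq:lower} has lower limit at least $\beta(\rho)$. Hence
$\qa(\rho)\ge\beta(\rho)$ and $\qj(\rho)\ge\beta(\rho)/C$. The upper bounds
follow from Theorem~\ref{thm:alg} and $\qj\le\qa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:four}}

\begin{proof}
\emph{Step 1: the design.}
Put $\delta=\epsilon/3$. Choose $N\ge2$ large enough for the inequality below,
and define $\lambda$ by the equation:
\[
 \frac{b(N+1)}{2(2N-1)}\le\frac b4+\delta,\qquad
 \lambda=\frac{6b}{(N-1)(2N-1)} .
\]
Then $\lambda(N-1)^2\le3b\le1$, so $\nu$ is well defined. Take $G$ and $\mu$ from
Lemma~\ref{lem:ramsey}. The arms are $\cT=\binom{[G]}N$. The outcome $Y(t)$ is
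uniform on the set $t$, independently across arms and independently of the
actions.

Let $\gamma_1$ be the law of $(t_d(B),s(B))$ for independent $B\sim\mu$ and
$d\sim\nu$. Let $\gamma_2$ be uniform on the pairs $(t,t)$. The design is
$\gamma=(1-\delta)\gamma_1+\delta\gamma_2$. Overlap holds with
$\eta=\delta/|\cT|$.

\medskip\noindent\emph{Step 2: the threshold level.}
Let $(t,s)=(t_d(B),s(B))$. The difference $F_s-F_t$ is largest at some point
$z_{2i}$ of $s$, where it equals $\{i-(i-d)_+\}/N=\min(i,d)/N$. So
$M(t,s)=1-d/N$. By \eqref{eq:square},
\[
 \EE_{\gamma_1}M=\frac1N\sum_{j=1}^{N-1}\sum_{d=1}^N\nu(d)\ind\{j\ge d\}
 =\frac\lambda N\sum_{j=1}^{N-1}j^2=\frac{\lambda(N-1)(2N-1)}6=b .
\]
Hence $\qa(1)=\beta(1)=(1-\delta)b+\delta\ge b$.

\medskip\noindent\emph{Step 3: a better certificate.}
Let $\omega$ be the second marginal of $\gamma_1$, and define
\[
 \phi_t(y)=\begin{cases}
 \lambda\,\omega(t)\bigl(i-\frac{N+1}2\bigr)^2
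   &\text{if $y$ is the $i$th smallest element of $t$},\\
 1&\text{if }y\notin t .\end{cases}
\]
We claim that for every $y\in\RR^\cT$,
\begin{equation}\label{eq:main}
 \sum_{t,s}\gamma_1(t,s)\ind\{y_t\le y_s\}\le\delta+\sum_t\phi_t(y_t).
\end{equation}
If some $y_t\notin t$, the right side exceeds one. Otherwise let $r_t$ be the
rank of $y_t$ in $t$. For $(t,s)=(t_d(B),s(B))$ we have
$y_t=z_{2(r_t+d)-1}$ and $y_s=z_{2r_s}$. So $y_t\le y_s$ exactly when
$r_s-r_t\ge d$. Thus \eqref{eq:main} is the inequality
$\EE_{B\sim\mu}\Delta(r,B)\le\delta$ of Lemma~\ref{lem:ramsey}.

The diagonal part of $\gamma$ adds at most $\delta$, so \eqref{eq:cert} holds
with $\cE=\cT^2$ and $a=2\delta$. The ranks are uniform on $[N]$, and therefore
\begin{equation}\label{eq:value}
 \sum_t\int\phi_t\,dF_t=\frac{\lambda(N^2-1)}{12}=\frac{b(N+1)}{2(2N-1)}
 \le\frac b4+\delta .
\end{equation}
Lemma~\ref{lem:cert} gives $\qj(1)\le b/4+3\delta=b/4+\epsilon$. Since $C<4$ in
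Theorem~\ref{thm:lower}, the supremum of the ratio is $4$.

\medskip\noindent\emph{Step 4: the coupling statement.}
The value $\kappa=1/4$ is attained by \eqref{eq:quarter}. Conversely, suppose the
family of Step 1 has a coupling with constant $\kappa$. Taking expectations in
\eqref{eq:main}, and using Step 2 and \eqref{eq:value}, gives
$\kappa b\le b/4+2\delta$. Since $\delta$ can be arbitrarily small, a constant
that works for every family is at most $1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
Let $\cT=\{0,\dots,k-1\}$ and choose an integer $N\ge1/\epsilon$. Let $Y(t)$ be
uniform on $\{t+ki:0\le i<N\}$, independently across arms and independently of
the actions. Any two of these distribution functions differ by at most $1/N$.
Hence $M\ge1-\epsilon$ for every pair, and $\beta(\rho)\ge1-\epsilon$.

Let $\phi_t$ be the indicator of the complement of the support of $Y(t)$, so that
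$\int\phi_t\,dF_t=0$. If all $\phi_t(y_t)$ vanish, the numbers $y_t$ are
distinct. Then exactly half of the ordered pairs $t\ne s$ satisfy $y_t\le y_s$.
So \eqref{eq:cert} holds for $\cE=\cT^2$ with $a=(k+1)/(2k)$, and for
$\cE=\{(t,s):t\ne s\}$ with $a=1/2$. Lemma~\ref{lem:cert} gives both bounds.
\end{proof}

\end{document}
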